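# Myopic Sensing from a Stationary Start Is Optimal at Every False Alarm Probability for up to Three Identical, Positively Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user senses one of $N$ independent, identical, positively correlated Gilbert-Elliott channels in each slot, using a detector that produces false alarms. Published optimality results for the myopic policy in this model require a false alarm probability small enough to make the policy a round-robin scheme. We remove this requirement in two cases, assuming that no initial belief exceeds the stationary probability of the good state. For $N\le 3$, the myopic policy is optimal over every horizon at every false alarm probability. For arbitrary $N$, it is optimal under an explicit condition that holds at every false alarm probability when $p_{11}-p_{01}\le(\sqrt5-1)/2$. In both cases it maximizes the long-run throughput from any initial belief. In the remaining cases we prove optimality within a restricted class of policies.

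## I. Introduction

Consider $N$ independent channels, each of which moves between a good state $1$ and a bad state $0$ as a Markov chain with common transition probabilities $\{p_{ij}\}$. In every slot a user senses one channel and transmits if it appears to be good. A good channel is mistaken for a bad one with probability $\epsilon$. The user learns only from acknowledgements and wants to maximize the number of successful transmissions. This is a restless bandit problem [1], and such problems are PSPACE-hard in general [2].

The myopic policy senses the channel that is most likely to be good. For positively correlated channels, Zhao and Krishnamachari [3] (see also [4]) showed that it is a round-robin scheme when
$$\epsilon<\frac{p_{10}p_{01}}{p_{11}p_{00}}.\tag{1}$$
Under (1), with initial beliefs in $[p_{01},p_{11}]$, they proved it optimal for $N=2$ and conjectured optimality for all $N$. Wang, Chen, Liu and Al Agha [5] and Liu, Weber and Zhang [6] obtained this extension, keeping the bound on $\epsilon$. The error-free case was settled by Ahmad *et al.* [7].

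Condition (1) is demanding. It reads $\epsilon<1/16$ for $(p_{01},p_{11})=(0.2,0.8)$, and $\epsilon<1/81$ for $(0.1,0.9)$. When it fails, the myopic policy may stay on a channel after a missing acknowledgement, and its actions depend on the numerical values of the beliefs. The proofs in [3]–[6], which rest on an ordered list of channels, then no longer apply.

This paper proves optimality without the round-robin structure. We assume positive correlation and initial beliefs no larger than the stationary one, which includes the usual stationary start. For two or three channels, no condition on $\epsilon$ is needed. For any number of channels, it suffices that
$$(1-\epsilon)\,p_{11}\,(p_{11}-p_{01})^2\le p_{01}+p_{10}.\tag{2}$$
We do not settle optimality among all policies when $N\ge4$ and (2) fails. For that case we prove optimality within a class of policies described in Section III.

## II. Problem Formulation

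### A. System Model

Throughout, $N\ge2$, $0<p_{01}<p_{11}<1$ and $0<\epsilon<1$. If the sensed channel is good, then with probability $1-\epsilon$ the user earns a unit reward and receives an ACK. In every other case the reward is zero and the observation is a NAK. As in [3], channel selection is based on past actions and acknowledgements, so the miss detection probability plays no role. The objective is the expected total reward over $T$ slots.

We write
$$\kappa=1-\epsilon,\qquad \rho=p_{11}-p_{01},\qquad \gamma=1-\rho=p_{01}+p_{10},\qquad \omega_o=\frac{p_{01}}{\gamma},\qquad L=\frac\kappa\gamma .$$
Here $\omega_o$ is the stationary probability of the good state.

### B. Value Function and Belief Update

Let $\omega_i(t)$ be the conditional probability that channel $i$ is good in slot $t$, and let $\Omega(t)=(\omega_1(t),\dots,\omega_N(t))$. Define
$$\Gamma x=p_{01}+\rho x,\qquad \varphi x=\frac{\epsilon x}{1-\kappa x},\qquad \psi x=\Gamma\varphi x .$$
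These maps act on vectors coordinatewise. A sensed channel with belief $x$ produces an ACK with probability $\kappa x$. Its next belief is $p_{11}$ after an ACK and $\psi x$ after a NAK. The next belief of an unsensed channel is $\Gamma x$.

Let $V_n^*$ be the maximum expected reward when $n$ slots remain. Then $V_0^*=0$ and
$$V_n^*(\Omega)=\max_i\Big\{\kappa\omega_i\big[1+V^*_{n-1}(p_{11},\Gamma\Omega_{-i})\big]+(1-\kappa\omega_i)V^*_{n-1}(\psi\omega_i,\Gamma\Omega_{-i})\Big\},\tag{3}$$
where $\Omega_{-i}$ omits coordinate $i$. The reward of a fixed decision tree is affine in each $\omega_i$, so $V_n^*$ is convex in each coordinate [8].

## III. Optimality of Myopic Policy

The myopic policy senses a channel with the largest belief, with ties broken arbitrarily. Call a belief *low* if it is at most $\omega_o$ and *high* otherwise. A vector is low if all its coordinates are low.

An ACK followed by $j$ NAKs in consecutive slots leads to the belief $x_j$, where
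$$x_0=p_{11},\qquad x_{j+1}=\psi x_j .$$
Let $k$ be the first index with $x_k\le\omega_o$. It is finite because $\psi$ is continuous and $\psi x<x$ on $[\omega_o,p_{11}]$.

A low belief stays low until the channel produces an ACK. From a low initial vector, the myopic policy therefore has at most one high channel at any time. After an ACK it stays on the channel until it has seen at least $k$ consecutive NAKs. Under (1) we have $k=1$, but in general $k$ can be arbitrarily large.

**Theorem 1** (*Optimality of Myopic Policy*). Let $0<p_{01}<p_{11}<1$, $0<\epsilon<1$, and $\omega_i(1)\le\omega_o$ for all $i$. If $N\le3$, or if (2) holds, then the myopic policy is optimal for every horizon $T$.

*Proof.* See Appendices A–D. ∎

Condition (2) holds for all $\epsilon$ if $\rho\le(\sqrt5-1)/2$, and it holds whenever $\epsilon\ge\rho$. For $(p_{01},p_{11})=(0.2,0.8)$, Theorem 1 thus replaces $\epsilon<1/16$ by the whole range of $\epsilon$, for every $N$. For $(0.1,0.9)$, it covers the whole range when $N\le3$, and $\epsilon\ge47/72$ for every $N$.

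The same proof gives a result that needs no condition on $N$ or $\epsilon$. Call a channel *open* if it has produced an ACK and fewer than $k$ NAKs since its latest ACK. From a low initial vector, the myopic policy never has two open channels.

**Theorem 2** (*Restricted Optimality for General $N$*). Let $0<p_{01}<p_{11}<1$, $0<\epsilon<1$, and $\omega_i(1)\le\omega_o$ for all $i$. For all $N$ and $T$, the myopic policy is optimal among the policies that never sense a channel while three other channels are open.

*Proof.* See Appendices A–D. ∎

The results of [3]–[6] allow initial beliefs up to $p_{11}$, so Theorem 1 does not contain them. The initial condition is immaterial in the long run, however.

**Corollary 1.** Let $0<p_{01}<p_{11}<1$ and $0<\epsilon<1$, and suppose that $N\le3$ or that (2) holds.

1. From a low initial vector, the myopic policy maximizes the infinite-horizon discounted reward for every discount factor in $(0,1)$.
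2. From any initial vector, its expected reward over $T$ slots is within a constant of the optimum, uniformly in $T$. In particular, it maximizes the long-run average reward.

*Proof.* See Appendix D. ∎

The proof treats low and high beliefs differently. A low channel improves while it is left alone, and this lets us postpone a visit to it until no channel is high (Appendix B). A high channel deteriorates while it is left alone. To handle this, we introduce a genie that reports when an unsensed high channel has been redrawn from the stationary distribution (Appendices A and C). The genie can only help a competing policy. It is of no use to the myopic policy, which from a low start never leaves a high channel.

## IV. Conclusion and Discussions

For positively correlated channels started at or below the stationary belief, optimality of the myopic policy does not depend on the round-robin structure. It holds at every false alarm probability for up to three channels, and for any number of channels under (2).

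Several ingredients of the proof are classical. Exchanging two consecutive actions and proving that the resulting difference is monotone is Feldman's method for the two-armed bandit [9]. Moving one action past a whole block of plays is familiar from proofs of the Gittins index theorem [10]. Bounding a value function by revealing extra information is also standard. For a survey of other optimality results for myopic policies, see [11].

The assumption that $N\le3$ or (2) holds is needed only for Lemma 7. We do not know whether it can be dropped from Theorem 1. Exact finite-horizon optimality from arbitrary initial beliefs, and negatively correlated channels, are not addressed here.

## Appendix A: An Auxiliary System

Write $a=p_{01}$, $\Lambda=\{x_0,\dots,x_{k-1}\}$ and $\mathcal X=[0,\omega_o]\cup\Lambda$. We use two properties of the belief update.

- **P1.** The maps $\Gamma,\varphi,\psi$ are increasing, $\varphi x\le x$, and $\kappa xp_{11}+(1-\kappa x)\psi x=\Gamma x$. If $x$ is low, then $x\le\Gamma x\le\omega_o$.
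- **P2.** We have $\varphi\Gamma\le\psi$, and hence $\psi\Gamma^t\le\Gamma^t\psi$ for $t\ge0$. On $[0,\omega_o]$, the difference $\psi-\varphi\Gamma$ is nonincreasing and at most $\kappa a$.

P1 is immediate. For P2, the odds of $\varphi\Gamma x$ and of $\psi x$ are, respectively,
$$\frac{\epsilon a(1-x)+\epsilon p_{11}x}{p_{00}(1-x)+p_{10}x}\quad\text{and}\quad\frac{a(1-x)+\epsilon p_{11}x}{p_{00}(1-x)+\epsilon p_{10}x},$$
and the second is the larger. The derivative of $\psi-\varphi\Gamma$ is $\rho\epsilon[(1-\kappa x)^{-2}-(1-\kappa\Gamma x)^{-2}]$, which is nonpositive for low $x$. The value of the difference at $0$ is $a-\varphi a\le\kappa a$.

In the *auxiliary system*, a sensed belief $x$ moves to a random belief $Sx$, and an unsensed one moves to $Ix$:

- $Sx=p_{11}$ with probability $\kappa x$, and $Sx=\psi x$ otherwise.
- If $x$ is low, $Ix=\Gamma x$.
- If $x$ is high, $Ix=x$ with probability $\rho$, and $Ix=\omega_o$ with probability $\gamma$.

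Different channels and slots use independent randomness. Both maps preserve $\mathcal X$, and they have the following properties.

- **P3.** $Sx$ and $Ix$ have mean $\Gamma x$ and are stochastically increasing in $x$.
- **P4.** If $g$ is convex on $[0,1]$, so is $x\mapsto\mathbb Eg(Sx)$.
- **P5.** If $g$ is convex on $[0,\omega_o]$, then $\mathbb Eg(Ix)-\rho g(x)$ is nondecreasing on $[0,1]$.

P4 holds because $(1-\kappa x)g(\psi x)$ is affine whenever $g$ is affine. The function in P5 has derivative $\rho[g'(\Gamma x)-g'(x)]\ge0$ on $[0,\omega_o]$ and is constant on $[\omega_o,1]$.

Let $V_n$ be the expected reward of the myopic policy over $n$ slots of the auxiliary system, with $V_n=0$ for $n\le0$. It is symmetric in the channels and does not depend on how ties are broken. For a channel with belief $y$, and a vector $w$ of the other beliefs, put
$$Q_n(y;w)=\kappa y+\mathbb EV_{n-1}(Sy,Iw),\qquad G_n(y;w)=V_n(y,w)-Q_n(y;w).$$
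Thus $G_n(y;w)=0$ if $y\ge\max w$. Our aim is to show that $G_n\ge0$ on the relevant states. We write $Q_n^i$ for the value of sensing channel $i$, regarded as a function of the whole belief vector.

**Lemma 1.**

(a) In each coordinate, $V_n$ is continuous and piecewise affine, with slopes in $[0,L]$.

(b) $V_{n+1}-V_n$ is nondecreasing in each coordinate and is at most $\kappa$.

*Proof.* (a) Suppose that $g$ has slopes in $[0,L]$. Applying P3 to $g$ and to $Lx-g(x)$ shows that $\mathbb Eg(Sx)$ and $\mathbb Eg(Ix)$ have slopes in $[0,\rho L]$. Both are piecewise affine if $g$ is. By induction, every $Q^i_n$ is piecewise affine with slopes in $[0,\kappa+\rho L]=[0,L]$. Along a coordinate line, $V_n$ is pasted from two of these functions, which agree at the junction by symmetry.

(b) The difference $r_n=V_{n+1}-V_n$ is the expected reward in slot $n+1$, so it is at most $\kappa$. We have $r_0=\kappa\max_i\omega_i$, and $r_n$ is the expectation of $r_{n-1}$ after one myopic step. Monotonicity follows from P3 and the same pasting argument. ∎

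The main induction hypothesis is the following.

> **$H_n$:** For every low $w$, the ratio $G_n(y;w)/y$ is nonincreasing in $y\in(0,\omega_o]$.

Since $G_n(\omega_o;w)=0$, $H_n$ implies that $G_n\ge0$ on low vectors. In other words, $V_n=\max_iQ_n^i$ there.

Recall that $f(x,y)$ is *submodular* if its increments in $y$ are nonincreasing in $x$. We call $f$ *bilinear* if it is affine in each variable.

**Lemma 2.** Assume $H_1,\dots,H_n$. Then the following hold for every vector $w$ of remaining coordinates.

(a) $V_n(\cdot,w)$ is convex on $[0,\omega_o]$. If $w$ is low, it is convex on $[0,1]$.

(b) $V_n(x,y,w)$ is submodular on $[0,1]\times[0,\omega_o]$.

(c) If $\delta\ge0$, $u\ge v-\delta\ge0$, and $u+\delta$ and $v$ are low, then $V_n(u,v,w)\le V_n(u+\delta,v-\delta,w)$.

(d) On $[0,\omega_o]^2$, $V_n(x,y,w)$ is the maximum of finitely many bilinear functions, and almost everywhere
$$\partial_x\partial_yV_n\ge-\frac{L}{1-\max(x,y)}.$$

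(e) If in addition $G_m\ge0$ on $\mathcal X^N$ for all $m\le n$, then $V_n$ is submodular in every pair of coordinates on $\mathcal X^N$.

*Proof.* We use induction on $n$. Channels $1$ and $2$ carry the displayed variables, and $j$ denotes a channel with the largest belief $\mu=\max w$ among the rest.

(a) As a function of the first coordinate, $Q_n^j$ is convex on $[0,\omega_o]$. If $\mu$ is high, this proves the claim. If $w$ is low, then $Q^1_n$ is convex on $[0,1]$ by P4. Moreover, $V_n=Q^j_n\ge Q^1_n$ on $[0,\mu]$ and $V_n=Q^1_n$ on $[\mu,1]$. Hence the slope of $V_n$ does not decrease at $\mu$.

(b) By P3 and the induction hypothesis, $Q_n^i$ is submodular on $[0,1]\times[0,\omega_o]$ for $i\ne2$, and $Q^2_n$ is submodular on $[0,\omega_o]^2$.

Given a rectangle, cut both axes at its four side coordinates, at $\mu$ and at $\omega_o$. It suffices to check the submodular inequality at the corners of each cell. If one channel $i$ has the largest belief throughout a cell, then $V_n=Q_n^i$ on it. When $i=2$, such a cell lies in $[0,\omega_o]^2$. Every other cell is a square $[s,t]^2$ with $\mu\le s<t\le\omega_o$. Omitting $w$, we have for such a square
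$$V_n(s,s)+V_n(t,t)=Q^1_n(s,s)+Q^1_n(t,t)\le Q^1_n(s,t)+Q^1_n(t,s)\le V_n(s,t)+V_n(t,s).$$

(c) Omit $w$ and put $v'=v-\delta$. Submodularity, symmetry and convexity give
$$V_n(u,v)-V_n(u,v')\le V_n(v,v')-V_n(v',v')\le V_n(u+\delta,v')-V_n(u,v').$$

(d) By induction and (a), the function $Q_n^j$ is a finite maximum of bilinear functions, and so is every $Q^i_n$ when $w$ is low. The first claim follows, since $V_n$ equals $Q_n^j$ if $\mu$ is high and $\max_iQ_n^i$ otherwise.

For the second claim, let $x>y$ and note that $1-\Gamma x\ge\rho(1-x)$. Where channel $j$ is sensed, the cross derivative is at least $-\rho^2L/(1-\Gamma x)\ge-L/(1-x)$. Where channel $1$ is sensed, it equals
$$\kappa\rho\big[\partial_2V_{n-1}(p_{11},\Gamma y)-\partial_2V_{n-1}(\psi x,\Gamma y)\big]+\frac{\epsilon\rho^2}{1-\kappa x}\,\partial_1\partial_2V_{n-1}(\psi x,\Gamma y),$$
with the argument $\Gamma w$ omitted. Since $\max(\psi x,\Gamma y)\le\Gamma x$, this is at least
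$$-\frac L{1-x}\Big[\kappa(1-x)+\frac\epsilon{1-\kappa x}\Big].$$
The bracket is at most $1$, because $\epsilon/(1-\kappa x)=1-\kappa(1-x)/(1-\kappa x)$.

(e) Repeat the proof of (b) on $\mathcal X^2$. All cuts lie in $\mathcal X$, and the inequality $Q_n^1\le V_n$ is now available on all of $\mathcal X^N$. ∎

Run the myopic policy in the auxiliary system from $(y,w)$, with $y$ low. Let $w(t)$ be the vector of the other beliefs after $t$ slots, and let $\tau$ be the first $t\ge0$ at which $w(t)$ is low. It is almost surely finite, because a long enough string of NAKs makes every belief low. The first channel is not sensed before $\tau$, so
$$V_n(y,w)=\mathbb E\Big[\sum_{0\le t<\min(\tau,n)}\kappa\max w(t)+V_{n-\tau}\big(\Gamma^\tau y,w(\tau)\big)\Big].\tag{4}$$
From now on, first derivatives are left derivatives.

**Lemma 3.** Let $w$ be low.

(a) If the other beliefs start at $(p_{11},w)$, then $\mathbb E\rho^\tau\le\frac12$. Consequently $\partial_yV_n(p_{11},y,w)\le L/2$ for low $y$.

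(b) Assume $H_1,\dots,H_n$. For $0<y<x\le\omega_o$,
$$\partial_yV_n(x,y,w)\le\frac{L(1-y)}{2(\omega_o-y)}+\frac\kappa2 .$$

*Proof.* (a) Let $u_t$ be the belief of the channel that starts at $p_{11}$. By P3,
$$\mathbb E[u_{t+1}-\omega_o;\ \tau>t+1]\ge\mathbb E[u_{t+1}-\omega_o;\ \tau>t]=\rho\,\mathbb E[u_t-\omega_o;\ \tau>t].$$
As $u_t\le u_0$, this gives $\Pr(\tau>t)\ge\rho^t$. Therefore
$$\mathbb E\rho^\tau=1-\gamma\sum_{t\ge0}\rho^t\Pr(\tau>t)\le\frac{\rho}{1+\rho}\le\frac12 .$$
The slope bound follows from (4) and Lemma 1(a).

(b) Let $\Omega$ be low. Lemma 2(a) and Jensen's inequality give $V_{n+1}(\Omega)\ge\kappa\max\Omega+V_n(\Gamma\Omega)$. Together with Lemma 1(b), this yields
$$V_n(\Gamma\Omega)-V_n(\Omega)\le\kappa(1-\max\Omega).\tag{5}$$

By Lemma 2(d), for almost every $(u,v)$ with $y<v<u<x$, the function $V_n(\cdot,\cdot,w)$ coincides near $(u,v)$ with a bilinear function $\alpha$. This function lies below $V_n$ on $[0,\omega_o]^2$ and has cross derivative at least $-L/(1-u)$. Put $\sigma=\partial_2\alpha(u,v)$. Lemma 2(c) gives $\partial_1\alpha(u,v)\ge\sigma$.

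Let $\delta=\gamma(\omega_o-u)$, so that $u+\delta=\Gamma u$ and $v+\delta\le\Gamma v$. By monotonicity of $V_n$ and (5),
$$2\delta\sigma-\frac{\delta^2L}{1-u}\le\alpha(u+\delta,v+\delta)-\alpha(u,v)\le\kappa(1-u).$$
Hence $\sigma\le\frac{L(1-u)}{2(\omega_o-u)}+\frac\kappa2$. Lemma 2(a),(b) give $\partial_yV_n(x,y,w)\le\sigma$. Now let $u\downarrow y$. ∎

## Appendix B: Choosing among Low Channels

For a piecewise affine function $g$, let
$$g[y;z]=g(y)-(y-z)g'(y)$$
be the value at $z$ of its tangent at $y$. If $g$ is continuous, then $g(y)/y$ is nonincreasing exactly when $g[y;0]\ge0$ for all $y$. Put $T_n(y,z;w)=V_n(\cdot,w)[y;z]$.

The tangent of $g\circ\Gamma$ at $y$, evaluated at $z$, is $g[\Gamma y;\Gamma z]$. For $(1-\kappa y)g(\psi y)$, the corresponding value is $(1-\kappa z)g[\psi y;\psi z]$. Hence
$$Q_n(\cdot;w)[y;z]=\kappa z\big(1+\mathbb EV_{n-1}(p_{11},Iw)\big)+(1-\kappa z)\,\mathbb ET_{n-1}(\psi y,\psi z;Iw).\tag{6}$$

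Assume $H_1,\dots,H_n$. Lemma 1(a) and Lemma 2(a),(b) give
$$T_n(y,z;w)\ge T_n(y',z;w')\qquad\text{if }z\le y\le y'\le\omega_o\text{ and }w\ge w'.\tag{7}$$
For low $w$ and $y$, the tangent of $G_n(\cdot;w)$ at $y$ is nonnegative at $0$ and at $y$. Therefore
$$T_n(y,z;w)\ge Q_n(\cdot;w)[y;z]\qquad\text{if }w\text{ is low and }0\le z\le y\le\omega_o.\tag{8}$$

Let $\tilde w=\max(w,\Gamma w)$, taken coordinatewise. This vector keeps the high beliefs of $w$ and advances the low ones by one slot. Note that $Iw\le\tilde w$. The next lemma compares a visit postponed to time $\tau$ with an immediate visit.

**Lemma 4.** Let $n\ge1$ and assume $H_1,\dots,H_n$. For any $w$, $0<y\le\omega_o$, $0\le z\le y$ and $\psi y\le\eta\le\omega_o$,
$$T_n(y,z;w)\ge T_{n-1}(\eta,\Gamma z;\tilde w)+\kappa\,\mathbb E\,\Gamma^\tau z .$$

*Proof.* Run the systems started from $w$ and from $\tilde w$ with the same randomness. Up to time $\tau$ they have the same high beliefs, sense the same channels and collect the same rewards. Let $u$ and $v$ be their respective vectors of other beliefs at time $\tau$. Each low coordinate of the second system is at most the image under $\Gamma$ of the same coordinate of the first. Indeed, this holds when the coordinate is first low, and it is preserved afterwards. Thus $v\le\Gamma u$.

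Apply (4) to both systems and take tangents. On the event $\tau\ge n$, the first system has one extra reward, which is at least $\kappa\omega_o\ge\kappa\Gamma^\tau z$.

On the event $\tau<n$, put
$$m=n-\tau,\qquad \bar y=\Gamma^\tau y,\qquad \bar z=\Gamma^\tau z,\qquad \ell(\cdot)=T_{m-1}(\Gamma^\tau\eta,\,\cdot\,;v).$$
The terminal terms of the two systems are $T_m(\bar y,\bar z;u)$ and $\ell(\Gamma\bar z)$. Monotonicity and Lemma 2(a) give $V_{m-1}(p_{11},\Gamma u)\ge\ell(p_{11})$. By P2 we have $\psi\bar z\le\psi\bar y\le\Gamma^\tau\eta$, so (7) gives $T_{m-1}(\psi\bar y,\psi\bar z;\Gamma u)\ge\ell(\psi\bar z)$. Using (8), (6) and P1, we obtain
$$T_m(\bar y,\bar z;u)\ge\kappa\bar z\big(1+\ell(p_{11})\big)+(1-\kappa\bar z)\,\ell(\psi\bar z)=\kappa\bar z+\ell(\Gamma\bar z).$$
Taking expectations completes the proof. ∎

**Lemma 5.** $H_n$ holds for every $n\ge1$.

*Proof.* Since $G_1(y;w)=\kappa(\max w-y)^+$, $H_1$ holds. Let $n\ge2$ and assume $H_1,\dots,H_{n-1}$. Write the other beliefs as $(x,w)$, where $x\le\omega_o$ is the largest. It suffices to show that
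$$M:=G_n(\cdot\,;x,w)[y;0]\ge0\qquad\text{for }0<y<x .$$

*Step 1: exchanging the first two actions.* Put
$$X=\psi x,\qquad X'=\varphi\Gamma x,\qquad Y=\psi y,\qquad Y'=\varphi\Gamma y .$$
These beliefs are low and satisfy $X'\le X$ and $Y'\le Y<X$. Put also
$$W(u,v)=V_{n-2}(\Gamma u,\Gamma v,\Gamma^2w),\qquad h=W(1,\cdot)[Y;a].$$
The function $W$ inherits properties (a)–(c) of Lemma 2.

The myopic policy senses $x$ first, so
$$T_n(y,0;x,w)=\kappa x\big[1+T_{n-1}(\Gamma y,a;p_{11},\Gamma w)\big]+(1-\kappa x)\,T_{n-1}(\Gamma y,a;X,\Gamma w).$$
To the first tangent we apply Lemma 4 with $\eta=\Gamma Y$, which is allowed by P2. Since $\Gamma^\tau a=\omega_o(1-\rho^{\tau+1})$, Lemma 3(a) gives
$$T_{n-1}(\Gamma y,a;p_{11},\Gamma w)\ge h+\kappa\omega_o(1-\rho/2).$$
To the second tangent we apply (8) and (6):
$$T_{n-1}(\Gamma y,a;X,\Gamma w)\ge\kappa a\big(1+W(1,X)\big)+(1-\kappa a)\,W(X,\cdot)[Y';\varphi a].$$
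If $y$ is sensed first and returns a NAK, the largest belief in the next slot is $\Gamma x$. By (6),
$$Q_n(\cdot\,;x,w)[y;0]=\kappa\Gamma x\,(1+h)+(1-\kappa\Gamma x)\,W(X',\cdot)[Y;a].$$

Let $\nu=\gamma-\kappa a\in(0,\gamma)$. Direct expansion shows that
$$\kappa x-\kappa\Gamma x+\kappa a(1-\kappa x)=(1-\kappa\Gamma x)-(1-\kappa x)(1-\kappa a)=\kappa x\nu.\tag{9}$$
Since $W(1,X)\ge W(1,Y)\ge h$, we arrive at
$$\begin{aligned}M\ge{}&\kappa x\big[\kappa\omega_o(1-\rho/2)+\nu(1+h)\big]\\&+(1-\kappa x)(1-\kappa a)\,W(X,\cdot)[Y';\varphi a]-(1-\kappa\Gamma x)\,W(X',\cdot)[Y;a].\end{aligned}\tag{10}$$

*Step 2: reduction to one slope.* Let $s=\partial_2W(X,Y)\in[0,L]$. Convexity and submodularity give
$$\partial_2W(X,Y')\le s\le\partial_2W(X',Y).$$
By P2, $e:=(Y-Y')-(X-X')\ge0$. Lemma 2(c) with $\delta=X-X'$, followed by convexity, gives
$$W(X',Y)\le W(X,Y'+e)\le W(X,Y')+es .$$
By (9), the second line of (10) is therefore at least $-\kappa x\nu\,W(X,Y')-cs$, where
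$$c=(1-\kappa\Gamma x)(e-Y+a)+(1-\kappa x)(1-\kappa a)(Y'-\varphi a).$$

This coefficient has a closed form. Substitute $e-Y+a=X'-X-Y'+a$, and use (9) together with
$$(1-\kappa\Gamma x)X'=\epsilon\Gamma x,\qquad(1-\kappa x)X=\Gamma x-\kappa xp_{11},\qquad(1-\kappa a)\varphi a=\epsilon a .$$
The result is $c=-\kappa x\nu(X+Y')+\kappa xa(1-\kappa p_{11}+\epsilon)$. Now $\nu\,\varphi\omega_o=\epsilon a$ and $\nu\,\psi\omega_o=a(1-\kappa p_{11})$. Hence, by P1 and P2,
$$c=\kappa x\nu\,(\psi\omega_o+\varphi\omega_o-X-Y')\le\kappa x\nu\,(2\omega_o-X-Y+\kappa a).$$
Using $\nu\le\gamma$, $W(X,Y')\le W(X,Y)$ and $\kappa as\le\kappa^2\omega_o\le1$ in (10), we get
$$\frac M{\kappa x\nu}\ge\omega_oL(1-\rho/2)+h-W(X,Y)-(2\omega_o-X-Y)s .$$

Lemma 3(a) gives $h\ge W(1,Y)-YL/2$. For small $\delta>0$, Lemma 2(c),(a) give
$$W(X,Y)-W(X,Y-\delta)\le W(X+\delta,Y-\delta)-W(X,Y-\delta)\le\delta\,\frac{W(1,Y-\delta)-W(X,Y-\delta)}{1-X}.$$
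Dividing by $\delta$ and letting $\delta\downarrow0$ yields $W(1,Y)-W(X,Y)\ge(1-X)s$. Since $L(1-\rho/2)=(L+\kappa)/2$, it follows that
$$\frac M{\kappa x\nu}\ge\frac{(\omega_o-Y)L}2+\frac{\kappa\omega_o}2-(2\omega_o-1-Y)\,s.\tag{11}$$

*Step 3: bounding the slope.* If $2\omega_o-1-Y\le0$, then (11) gives $M\ge0$. Otherwise apply Lemma 3(b) at $(\Gamma X,\Gamma Y)$. As $\omega_o-\Gamma Y=\rho(\omega_o-Y)$ and $\Gamma Y\ge Y$, it gives
$$s\le\frac{L(1-Y)}{2(\omega_o-Y)}+\frac\kappa2 .$$
Finally, $(2\omega_o-1-Y)(1-Y)=(\omega_o-Y)^2-(1-\omega_o)^2\le(\omega_o-Y)^2$, and $2\omega_o-1-Y\le\omega_o$. The right side of (11) is therefore nonnegative. ∎

The assumptions $H_1,\dots,H_n$ in Lemmas 2–4 and in (7)–(8) are thus always satisfied.

## Appendix C: Leaving a High Channel

**Lemma 6.** If $w\in\mathcal X^{N-1}$ has a high coordinate, then $G_n(y;w)/y$ is nonincreasing on $(0,x_{k-1}]$.

*Proof.* For $0<y<x_{k-1}$, the belief $\psi y$ is low. By (6), (7) and $Iw\le\tilde w$, we have $Q_n(\cdot;w)[y;0]\le T_{n-1}(\psi y,a;\tilde w)$. It therefore suffices to show that
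$$T_n(y,0;w)\ge T_{n-1}(\psi y,a;\tilde w).\tag{12}$$
For low $y$, this follows from Lemma 4.

Let $\omega_o<y<x_{k-1}$, and use the coupling and notation of the proof of Lemma 4, with $\eta=\psi y$. Every high coordinate of $w(t)$ lies in $\Lambda$ and so exceeds $y$. Hence the first channel is again not sensed before $\tau$, and we need only compare the terminal terms on the event $\tau<n$.

Given the path of the other channels, the first belief at time $\tau$ is $y$ with probability $\rho^\tau$ and $\omega_o$ otherwise. In both cases it is a largest belief. By (6) and (7),
$$T_m(y,0;u)=T_{m-1}(\psi y,a;\Gamma u)\ge\ell(a).$$
By monotonicity and Lemma 2(a),
$$V_m(\omega_o,u)\ge\mathbb EV_{m-1}(S\omega_o,\Gamma u)\ge\mathbb E\,\ell(S\omega_o)=\ell(\omega_o).$$
The terminal term on the left of (12) is thus at least $\rho^\tau\ell(a)+(1-\rho^\tau)\ell(\omega_o)=\ell(\Gamma^\tau a)$. This is the terminal term on the right. ∎

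To compare two high channels, we need the function
$$Z_m(\xi;w)=\frac{\kappa\xi}\rho+V_m(\xi,w)-\rho\,\mathbb EV_{m-1}(\xi,Iw),\qquad m\ge1 .$$

**Lemma 7.** Let $w\in\mathcal X^{N-1}$. Then $Z_m(\cdot;w)$ is nondecreasing on $\mathcal X$ in each of the following cases.

(a) The vector $w$ has at most one high coordinate.

(b) Condition (2) holds, and $G_l\ge0$ on $\mathcal X^N$ for all $l<m$.

*Proof.* Fix $\xi<\xi'$ in $\mathcal X$, and let $\Delta$ denote the difference quotient in the first coordinate between these two points.

(a) Lemma 1(b) gives $\Delta V_m(w)\ge\Delta V_{m-1}(w)$. With probability at least $\rho$ we have $Iw=\tilde w$. This vector is obtained from $w$ by raising low coordinates within $[0,\omega_o]$, so Lemma 2(b) gives $\Delta V_{m-1}(\tilde w)\le\Delta V_{m-1}(w)$. On the remaining event, $\Delta V_{m-1}(Iw)\le L$. Hence $\Delta Z_m\ge\kappa/\rho-\gamma L\ge0$.

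(b) We use induction on $m$. The case $m=1$ is clear. By (a), we may assume that $w=(x,w')$, where the largest coordinate $x$ is high. Splitting the interval at $x$, we may also assume that $x\le\xi$ or $\xi'\le x$.

If $x\le\xi$, the first channel is sensed in both value functions in $Z_m$. This gives
$$Z_m(\xi;w)=\kappa\xi\,(1/\rho-\rho)-\kappa a/\rho+\mathbb EZ_{m-1}(S\xi;Iw),$$
and likewise at $\xi'$. The claim follows from P3 and the induction hypothesis.

If $\xi'\le x$, put $d(u)=\mathbb E\,\Delta V_{m-1}(u,Iw')$. This function takes values in $[0,L]$, and it is nonincreasing on $\mathcal X$ by Lemma 2(e). Since $x$ is sensed, P5 gives
$$\Delta V_m(w)\ge\rho\,\mathbb E\,d(Sx)\ge\rho(1-\kappa x)\,d(x).$$
Also $\mathbb E\,\Delta V_{m-1}(Iw)=\rho\,d(x)+\gamma\,d(\omega_o)$. Therefore
$$\Delta Z_m\ge\frac\kappa\rho+\rho\big[(\gamma-\kappa x)\,d(x)-\gamma\,d(\omega_o)\big]\ge\frac\kappa\rho-\rho L\max(\gamma,\kappa p_{11}).$$
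This is nonnegative, because (2) states that $\rho^2\kappa p_{11}\le\gamma$. ∎

Call $w\in\mathcal X^{N-1}$ *admissible* if it has at most two high coordinates or if (2) holds.

**Lemma 8.** For every $n\ge1$ and every admissible $w$, the function $G_n(\cdot;w)$ is nonincreasing on $\Lambda$ and nonnegative on $\mathcal X$.

*Proof.* We use induction on $n$. The case $n=1$ is clear. If $w$ is low, then $G_n$ vanishes on $\Lambda$ and Lemma 5 applies. Otherwise write $w=(x,w')$, where $x\in\Lambda$ is the largest coordinate.

It suffices to prove that $G_n(y;w)$ is nonincreasing on $\{y\in\Lambda:y\le x\}$. Indeed, $G_n(y;w)=0$ for $y\ge x$, so this gives $G_n\ge0$ on $\Lambda$. Lemma 6 then extends the inequality from $x_{k-1}$ to all low $y$.

There is nothing to prove if $x=x_{k-1}$. Let $x>x_{k-1}$, so that $Sx$ is always high. Put $u=Iw'$ and $v=Iu$. Sensing $x$ first gives
$$\begin{aligned}V_n(y,x,w')={}&\kappa x+\gamma\,\mathbb EV_{n-1}(\omega_o,Sx,u)\\&+\rho\,\mathbb E\big[G_{n-1}(y;Sx,u)+\kappa y+\rho V_{n-2}(Sy,Sx,v)+\gamma V_{n-2}(Sy,\omega_o,v)\big].\end{aligned}$$
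Sensing $y$ first, and noting that $G_{n-1}(x;\psi y,u)=0$, gives
$$\begin{aligned}Q_n(y;x,w')={}&\kappa y+\gamma\,\mathbb EV_{n-1}(Sy,\omega_o,u)\\&+\rho\,\mathbb E\big[\kappa y\,G_{n-1}(x;p_{11},u)+\kappa x+V_{n-2}(ISy,Sx,v)\big].\end{aligned}$$
Subtract, and use $\mathbb E[\kappa\,Sy/\rho]=\kappa y+\kappa a/\rho$. Up to a term that does not depend on $y$, $G_n(y;w)$ equals
$$\begin{aligned}&\rho\,\mathbb EG_{n-1}(y;Sx,u)\;-\;\rho\kappa y\,\mathbb EG_{n-1}(x;p_{11},u)\;-\;\gamma\,\mathbb EZ_{n-1}(Sy;\omega_o,u)\\&\qquad-\;\rho\,\mathbb E\big[V_{n-2}(ISy,Sx,v)-\rho V_{n-2}(Sy,Sx,v)\big].\end{aligned}$$

Each of these four terms is nonincreasing in $y$. For the first two, this is the induction hypothesis, since $(Sx,u)$ and $(p_{11},u)$ are admissible. For the third, it follows from P3 and Lemma 7. Part (b) of that lemma applies if (2) holds, by the induction hypothesis. Otherwise $(\omega_o,u)$ has at most one high coordinate, and part (a) applies. For the fourth term, it follows from P3, P5 and Lemma 2(a). ∎

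## Appendix D: Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* Under either hypothesis, every $w\in\mathcal X^{N-1}$ is admissible. We show by induction that $V_n^*\le V_n$ on $\mathcal X^N$. The coordinates of $I\Omega_{-i}$ are independent with mean $\Gamma\Omega_{-i}$, and $V^*_{n-1}$ is convex in each coordinate. By Jensen's inequality, the term for channel $i$ in (3) is at most
$$\kappa\omega_i+\mathbb EV^*_{n-1}(S\omega_i,I\Omega_{-i})\le Q_n(\omega_i;\Omega_{-i})\le V_n(\Omega).\tag{13}$$
The first inequality in (13) is the induction hypothesis, and the second is Lemma 8.

From a low initial vector, the myopic policy never leaves a high channel unsensed. Its belief process is therefore the same in the original and auxiliary systems. Its expected reward is thus $V_T(\Omega(1))\ge V_T^*(\Omega(1))$. ∎

*Proof of Theorem 2.* Attach a counter $c_i\in\{0,\dots,k\}$ to each channel. It starts at $k$, is reset to $0$ by an ACK on that channel, and increases by one, up to $k$, with each NAK on that channel. A channel is open exactly when $c_i<k$.

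Let $V^*_n(\Omega;c)$ be the optimal value in the restricted class. It satisfies (3), with the counters updated and the maximum taken over the permitted channels. The permitted decision trees depend only on $c$, so this function is again convex in each belief.

Call $(\Omega,c)$ *consistent* if each $\omega_i$ is either low or equal to $x_{c_i}$. The initial pair is consistent, and the auxiliary transitions preserve consistency. In a consistent pair every high channel is open. Hence $\Omega_{-i}$ has at most two high coordinates whenever channel $i$ is permitted. The argument in (13) now gives $V_n^*(\Omega;c)\le V_n(\Omega)$ for all consistent pairs. The myopic policy belongs to the class and earns $V_T(\Omega(1))$. ∎

*Proof of Corollary 1.* Let $J_T$ be the expected reward of a policy over the first $T$ slots. Its $\beta$-discounted reward is $(1-\beta)\sum_{T\ge1}\beta^{T-1}J_T$. The first statement therefore follows from Theorem 1.

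For the second statement, let $\sigma$ be the number of slots that pass, under the myopic policy in the original system, before the belief vector is low. After one slot, all beliefs are at most $x_0$. Give rank $0$ to a low belief and rank $k-j$ to a high belief in $(x_{j+1},x_j]$. A NAK on a high channel lowers its rank, and the rank of an unsensed channel does not increase. Thus $kN$ consecutive NAKs make the vector low. Each slot gives a NAK with conditional probability at least $\epsilon$, so $\mathbb E\sigma\le1+kN\epsilon^{-kN}$.

By Theorem 1, the myopic policy is optimal after these $\sigma$ slots. The argument of Lemma 1(a), applied to (3), shows that $V_T^*$ has slopes in $[0,L]$. The myopic reward is therefore at least
$$\mathbb EV^*_{(T-\sigma)^+}\big(\Omega(\sigma+1)\big)\ge V_T^*(\Omega(1))-NL-\mathbb E\sigma .\qquad∎$$

## References

[1] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

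[2] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[3] Q. Zhao and B. Krishnamachari, "Structure and optimality of the myopic policy in opportunistic access with noisy observations," arXiv:0802.1379, 2008.

[4] K. Liu, Q. Zhao, and B. Krishnamachari, "Dynamic multichannel access with imperfect channel state detection," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[5] K. Wang, L. Chen, Q. Liu, and K. Al Agha, "On optimality of myopic sensing policy with imperfect sensing in multi-channel opportunistic access," *IEEE Trans. Commun.*, vol. 61, 2013; arXiv:1202.0477.

[6] K. Liu, R. Weber, and C. Zhang, "Low-complexity algorithm for restless bandits with imperfect observations," arXiv:2108.03812.

[7] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, 2009; arXiv:0811.0637.

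[8] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Oper. Res.*, vol. 21, 1973.

[9] D. Feldman, "Contributions to the 'two-armed bandit' problem," *Ann. Math. Statist.*, vol. 33, 1962.

[10] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, vol. 41, 1979.

[11] J. Niño-Mora, "Markovian restless bandits and index policies: A review," arXiv:2601.13045.
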